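# Minimax Sup-norm Rates in Sparse Multi-class Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia (2014) bounded the sup-norm error of a grouped LASSO estimator of $s$-sparse Bayes directions under two assumptions: the correlations between features are $O(1/s)$, and the sample size is at least of order $s^2\log p$. We show that either assumption suffices alone, the second when the covariance matrix is well conditioned. For $s^2\le p^{1-\varepsilon}$ we determine the minimax sup-norm rate, up to constants, as a function of the sparsity, the coherence, the separation, and the number and sizes of the classes. The precision matrix need not be sparse. For each single direction this rate is attained in polynomial time. When many directions are estimated jointly, our polynomial-time rate can be slower by a power of $s$. For balanced classes and centered directions, we show that it is optimal up to one logarithm under the bipartite planted clique conjecture.

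## 1 Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent labelled observations with $\mathbb P(Y=k)=\pi_k$ and
$$X\mid Y=k\sim\mathcal N(\mu_k,\Sigma),\qquad k=1,\dots,K,$$
where $\Sigma\in\mathbb R^{p\times p}$ is positive definite. The Bayes rule compares two classes through a linear function of $X$. Its slopes are determined by the directions $\beta_k=\Sigma^{-1}(\mu_1-\mu_{k+1})$, $k<K$. These are assumed sparse, and we ask how accurately all their entries can be estimated at once.

We condition on the labels throughout. Let $n_k\ge1$ be the class sizes, $\hat\mu_k$ the class means and $S$ the pooled covariance matrix. Put $n=N-K$, $\ell=\log(p\vee N)$ and $\Delta_k=\beta_k'\Sigma\beta_k$. The extreme diagonal entries of $\Sigma$ are $\Sigma^+_{\min}$ and $\Sigma^+_{\max}$, and its coherence is $\Sigma^-_{\max}=\max_{i\ne j}|\Sigma_{ij}|$. For a matrix $F$, $F^j$ is its $j$-th row written as a column, $F_A$ collects the rows in $A$, and $\|F\|$ is the operator norm. We also use $\|F\|_{2,\infty}=\max_j\|F^j\|$ and $\|F\|_\Sigma^2=\operatorname{tr}(F'\Sigma F)$.

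To treat one direction and many directions together, fix a nonzero contrast matrix $W\in\mathbb R^{K\times q}$ whose rows $w_k'$ sum to zero. Define
$$D=\sum_k\mu_kw_k',\qquad \hat D=\sum_k\hat\mu_kw_k',\qquad B=\Sigma^{-1}D,\qquad V=\sum_k\frac{w_kw_k'}{n_k}.$$
The choice $W=e_1-e_{k+1}$ gives $B=\beta_k$. Taking all these columns gives $B=[\beta_1,\dots,\beta_{K-1}]$, while $W=I-\mathbf 1\mathbf 1'/K$ gives centered directions with no reference class. Write $\beta^j=B^j$ and $T=\{j:\beta^j\ne0\}$. We always assume
$$|T|\le s,\qquad \|B\|_\Sigma^2\le\Delta .$$

The main theorem of Xia (2014) assumes that the $\beta_k$ are jointly $s$-sparse and that
$$\Sigma^+_{\min}\ge128s\,\Sigma^-_{\max}\qquad\text{and}\qquad n\ge C(\Sigma^+_{\max}/\Sigma^+_{\min})^2s^2\ell. \tag{1}$$
With $\bar\pi^2=\max_{k\ge2}(\pi_1^{-1}+\pi_k^{-1})$, it states that the grouped LASSO satisfies
$$\max_k|\hat\beta_k-\beta_k|_\infty\le C\sqrt{\frac{\bar\pi\,\Sigma^+_{\max}\,(K\vee\sum_k\Delta_k)\,\ell}{(\Sigma^+_{\min})^2\,n}} \tag{2}$$
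with high probability. Thresholding then recovers the supports when the nonzero entries are large enough.

Mai, Yang and Zou (2019) studied the same estimator under an irrepresentable condition. Under such a condition, Kolar and Liu (2015) obtained selection from order $s\log p$ observations for $K=2$. They also analyzed an exhaustive search that does not need the condition. Gaynanova and Kolar (2015) extended their convex analysis to several classes, with order $Ks\log p$ observations and an extra factor $\sqrt s$ in the signal strength. Tian and Gu (2017) proved a sup-norm bound for $K=2$ without irrepresentability. It requires a sparse precision matrix and grows with the $\ell_1$ norms of $\beta_1$ and of the rows of $\Sigma^{-1}$. Euclidean and classification losses are treated by Cai and Zhang (2019), Gaynanova (2020) and Bing, Li and Wegkamp (2024). To our knowledge, the minimax sup-norm rate for a general covariance matrix was not known even for $K=2$.

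The closest results concern regression. Cai and Guo (2017) found the rate $n^{-1/2}+s\log p/n$ for inference on one coefficient when the design covariance is unknown. Bellec and Romon (2021) debias rows of a multi-task coefficient matrix when the precision matrix is known or has sparse columns. Chen, Li, Tian and Zhu (2026) obtain sup-norm recovery from about $s\log p$ random measurements that are independent of the signal. Xie and Huang (2026) give computational barriers for general linear functionals.

Our main estimator has the one-step form of Zhang and Zhang (2014) and Javanmard and Montanari (2014):
$$\hat\beta^j=\tilde B^j+(\hat D-S\tilde B)'m_j,\qquad j=1,\dots,p. \tag{3}$$
The pilot $\tilde B$, the vectors $m_j$ and the pair $(\hat D,S)$ come from disjoint subsamples. In regression the noise is independent of the design, so it suffices that $Sm_j\approx e_j$. Here the noise $\hat D-SB$ itself depends on $S$. We therefore construct $m_j$ with $\Sigma m_j\approx e_j$ for the *population* matrix, and we do so without any sparsity of $\Sigma^{-1}$. The remaining bias is governed by the operator norm of $\tilde B-B$. This is where the number of classes and the cost of computation enter.

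Section 2 states the results, Section 3 defines the estimators, and Section 4 contains the proofs.

## 2 Theoretic properties

Fix $M\ge2$ and $\nu\ge0$. We use three conditions, never the first two together.

- **(A1)** $|\Sigma_{ij}|\le\sqrt{\Sigma_{ii}\Sigma_{jj}}/(128s)$ for all $i\ne j$.
- **(A2)** $M^{-1}I\preceq\Sigma\preceq MI$ and $\Sigma^-_{\max}\le\nu$.
- **(A3)** $\min_kn_k\ge C_0\ell$.

The first inequality in (1) implies (A1). With $\nu=M$, condition (A2) places no further restriction on the coherence. Put
$$\eta=\nu\wedge\sqrt{\frac\ell n},\qquad \lambda^2=\Big(\|V\|+\frac\Delta n\Big)\ell,\qquad \bar\lambda^2=\lambda^2+\|V\|_F\sqrt\ell,\qquad \rho^2=\lambda^2+\operatorname{tr}V.$$
Since $\|V\|_F^2\le\|V\|\operatorname{tr}V$, we have $\lambda^2\le\bar\lambda^2\le2\rho^2$. For $q=1$ the three are of the same order.

"With high probability" (w.h.p.) means that the failure probability is at most any prescribed negative power of $p\vee N$. Constants, including those hidden in $\lesssim$, may depend on that power and, under (A2), on $M$. The constant $C_0$ is sufficiently large.

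**Lemma 1.** *Under (A2) and (A3), the polynomial-time vectors $m_j$ of Section 3 satisfy w.h.p., for all $j$,*
$$\|m_j\|\le2M,\qquad |(\Sigma m_j)_j-1|\lesssim\sqrt{\ell/n},\qquad \max_{i\ne j}|(\Sigma m_j)_i|\lesssim\eta .$$

**Proposition 2.** *Assume (A2) and (A3), and let $H=B-\tilde B$ have at most $s_1$ nonzero rows. Then the estimator (3) satisfies w.h.p.*
$$\|\hat B-B\|_{2,\infty}\lesssim\rho+\sqrt{s_1}\,\eta\,\|H\|+\sqrt{\ell/n}\,\|H\|_F .$$

Section 3 defines an exhaustive pilot and a polynomial-time stepwise pilot.

**Proposition 3.** *Assume (A2), (A3) and $n\ge C_0s\ell$. Both pilots have $O(s)$ nonzero rows and satisfy $\|H\|_F^2\lesssim s\rho^2$ w.h.p. Moreover, w.h.p.,*
$$\|H\|^2\lesssim\operatorname{tr}V+s\lambda^2\quad\text{(exhaustive)},\qquad \|H\|^2\lesssim\operatorname{tr}V+s\bar\lambda^2\quad\text{(stepwise)}.$$

The estimators in the next theorem use $s$, and in part (b) also $M$. They do not use $\Delta$ or $\nu$.

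**Theorem 4.**

*(a) Assume (A1) and $n\ge C_0\ell$. The polynomial-time iterative estimator of Section 3 satisfies w.h.p.*
$$\max_j\sqrt{\Sigma_{jj}}\,\|\hat\beta^j-\beta^j\|\lesssim\rho .$$

*(b) Assume (A2) and (A3). In (3), use one of the two pilots if $n\ge C_0s\ell$, and use $\tilde B=0$ otherwise. Then w.h.p.*
$$\|\hat B-B\|_{2,\infty}\lesssim\begin{cases}\rho+s\eta\lambda&\text{(exhaustive)},\\ \rho+s\eta\bar\lambda&\text{(stepwise)}.\end{cases}$$

*(c) Let each $\beta_k$ be $s$-sparse, and apply the polynomial-time estimator of (a) or (b) to each $W=e_1-e_{k+1}$. Then w.h.p., for all $k$,*
$$|\hat\beta_k-\beta_k|_\infty\le\zeta_k:=C\sqrt{\Big(\frac1{n_1}+\frac1{n_{k+1}}+\frac{\Delta_k}n\Big)\ell}\ \times\begin{cases}(\Sigma^+_{\min})^{-1/2}&\text{in case (a)},\\ 1+s\eta&\text{in case (b)}.\end{cases}$$
*On this event, if the nonzero entries of $\beta_k$ exceed $2\zeta_k$ in absolute value, then $\{j:|\hat\beta_k^j|>\zeta_k\}$ is the support of $\beta_k$.*

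Part (a) keeps the incoherence in (1) and lowers the sample size from $s^2\ell$ to $\ell$. Part (b) drops the incoherence, and has $s\eta\le1$ once $n\ge s^2\ell$.

The bound itself also improves. If $n_k\ge N\pi_k/2$ for all $k$, which is the event used to prove (2), then case (a) gives $\zeta_k^2\lesssim(\bar\pi^2+\Delta_k)\ell/(n\Sigma^+_{\min})$. Thus $\zeta_k$ is at most of the order (2) whenever $\bar\pi\lesssim K\vee\sum_k\Delta_k$, and it is of smaller order for many balanced classes. For larger $\bar\pi$, the factor $\bar\pi$ in (2) should be read as $\bar\pi^2$, which is what its proof gives. Our bound is again no larger.

We now turn to optimality. Let $\Theta$ be the set of all $(\mu_1,\dots,\mu_K,\Sigma)$ satisfying (A2), $|T|\le s$ and $\|B\|_\Sigma^2\le\Delta$. Define
$$\psi^2=\Delta\wedge\Big\{\operatorname{tr}V+\|V\|\ell+\frac\Delta n+\Delta\Big(s\nu^2\wedge\frac\ell n\Big)+s\eta^2(\Delta\wedge s\lambda^2)\Big\}. \tag{4}$$
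Define $\bar\psi$ in the same way with $\bar\lambda$ in place of $\lambda$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Assume (A3), $s\ge3$, $s^2\le p^{1-\varepsilon}$ and $N^\varepsilon\le p$. For every $W$, $\Delta>0$ and $\nu\ge0$,*
$$\inf_{\hat B}\sup_\Theta\mathbb E\|\hat B-B\|_{2,\infty}^2\asymp\psi^2 .$$
*A polynomial-time estimator has maximal risk $O(\bar\psi^2)$. All constants depend only on $M$ and $\varepsilon$.*

The theorem allows $n<s$ and any degree of separation. The formula simplifies when $n\ge s\ell$, $\nu\ge1/s$ and $\Delta\ge\operatorname{tr}V+s\|V\|\ell$, where it becomes
$$\psi\asymp\rho+s\eta\lambda .$$
For a single direction in this range, the rate $\lambda$ is attainable **if and only if** $\nu\lesssim1/s$ or $n\gtrsim s^2\ell$. So one of the two conditions in (1) is needed, and either one is enough.

The polynomial-time estimator is minimax whenever $\operatorname{rank}W\lesssim\ell$, since then $\bar\lambda\asymp\lambda$. With more classes the two rates can differ. Take $n_k=N/K$, $W=I-\mathbf 1\mathbf 1'/K$, $\Delta=K$, $\nu=M$ and $N\ge C_0(s+K)\ell$. Then
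$$\frac{\psi^2}K\asymp\frac{K+\ell}N+\frac{s^2\ell^2}{N^2},\qquad \frac{\bar\psi^2}K\asymp\frac{K+\ell}N+\frac{s\ell}N\Big(1\wedge\frac{s(\ell+\sqrt{K\ell})}N\Big).$$
Let $K=s^\gamma$ with $0<\gamma<1$, and ignore logarithms. The term $(K+\ell)/N$ dominates the first expression from $N=s^{2-\gamma}$ on, and the second only from $N=s^{2-\gamma/2}$ on.

The last theorem gives evidence that this gap is real. In the bipartite planted clique problem one observes a $p_0\times K$ matrix of independent fair bits. Under the alternative, a uniformly chosen $u\times k_0$ submatrix is overwritten with ones. We use the following form of Conjecture 2.3 of Brennan and Bresler (2020), with real arithmetic and Gaussian and uniform sampling at unit cost.

**(BPC)** *If $p_0,K\to\infty$ are polynomial in one another, $u=o(\sqrt{p_0})$ and $k_0=o(\sqrt K)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

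**Theorem 6.** *Assume (BPC). Let $n_k=N/K$ and $W=I-\mathbf 1\mathbf 1'/K$. Consider any sequence of parameters with $s\to\infty$, (A3), $s^5\le p$ and $(p\vee N)^\varepsilon\le s\wedge K$ for a fixed $\varepsilon>0$. Then no randomized polynomial-time estimator satisfies*
$$\sup_\Theta\mathbb E\|\hat B-B\|_{2,\infty}^2=o(\bar\psi^2/\ell^2).$$

Only Theorem 6 rests on a conjecture. The lower bounds concern estimation, and do not assert that the signal condition in Theorem 4(c) is necessary for selection. For $s$ near or above $\sqrt p$ we prove only the upper bounds.

## 3 Algorithms to compute the estimators

Within-class Helmert contrasts give $S=Z'Z/n$, where the $n$ rows of $Z$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\hat D$. An *$f$-fold* consists of $\lfloor fn_k\rfloor$ observations from each class, where $fn_k\ge4$. It has its own $\hat D$, $Z$ and $S$. Its analogues of $V$ and $n$ satisfy
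$$V_f\preceq2V/f,\qquad n_f\ge fN/2,\qquad n_f\ge K. \tag{5}$$
All folds are disjoint. The pair $(\hat D,S)$ in (3) comes from a $\frac14$-fold. Below, $C_1,C_2,C_3$ are sufficiently large constants.

**The iterative estimator.** This is iterative hard thresholding (Blumensath and Davies, 2009) with fresh rows of $Z$ at each step. Estimate each $\Sigma_{jj}$ by the mean square $\hat\sigma_j^2$ over the first $\lfloor n/2\rfloor$ rows of $Z$, and divide feature $j$ by $\hat\sigma_j$.

Put $R=0\vee\lfloor\log_2(n/(C_1s\ell))\rfloor$. For $t=1,\dots,R$, let $S_t$ be the second-moment matrix of $\lfloor n2^{-t-1}\rfloor$ further rows. Let $\mathcal H_s$ keep the $s$ rows of largest norm and set the others to zero. Compute
$$B_R=\mathcal H_s(\hat D),\qquad B_{t-1}=\mathcal H_s(B_t+\hat D-S_tB_t),\quad t=R,\dots,1,$$
and return $\hat\beta^j=B_0^j/\hat\sigma_j$.

**The vectors $m_j$.** Take a $\frac14$-fold, and let $z_1,\dots,z_r$ be the rows of its $Z$. If $\max_{i\ne j}|S_{ij}|\le C_2\sqrt{\ell/n}$, put $m_j=e_j/S_{jj}$. Otherwise set $\theta=\sqrt{\ell/r}$ and $G_0=0$, and for $t=1,\dots,r$ compute
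$$v_t=\sinh(\theta G_{t-1}),\qquad x_t=Mv_t/\|v_t\|,\qquad G_t=G_{t-1}+e_j-z_tz_t'x_t. \tag{6}$$
Here $\sinh$ acts entrywise, and $x_t=0$ if $v_t=0$. Return $m_j=r^{-1}\sum_tx_t$. This adapts the approachability strategy of Blackwell (1956), with an exponential potential as in Cesa-Bianchi and Lugosi (2006).

**The exhaustive pilot.** On a $\frac14$-fold, find the smallest $x\ge0$ for which some $F$ with at most $s$ nonzero rows satisfies
$$\|\hat D-SF\|_{2,\infty}^2\le C_3\operatorname{tr}V+x,\qquad \max_{|A|\le2s}\|(\hat D-SF)_A\|^2\le C_3\operatorname{tr}V+sx. \tag{7}$$
Let $\tilde B$ be such an $F$. The minimum is attained, because $S_{AA}$ is almost surely invertible for $|A|\le s$.

**The stepwise pilot.** For $j\notin J$, put
$$\hat g_j(J)=\hat D^j-\hat D_J'S_{JJ}^{-1}S_{Jj}.$$
This is the adjusted contrast behind the test for additional information (Rao, 1973). Let $Q_j(J)$ be the inner product of its values on two folds. Using two folds removes the trace bias of a squared norm, in the spirit of Chen and Qin (2010).

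Set $L=\lceil18M^8\rceil$, $R=\lceil6M^2\log(n/(s\ell))\rceil$ and $f_t=(t^{-2}+R^{-1})/48$. If $p\le(L+1)s$, let $A_0=\{1,\dots,p\}$. Otherwise start from any fixed set $A_R$ of size $Ls$. For $t=R,\dots,1$, perform the following steps, each on two new $f_t$-folds.

1. Form $A_t^+$ by adding to $A_t$ the $s$ indices $j\notin A_t$ with the largest $Q_j(A_t)$.
2. Form $A_{t-1}$ by deleting from $A_t^+$ the $s$ indices with the smallest $Q_j(A_t^+\setminus\{j\})$.

Such exchange steps go back at least to Shalev-Shwartz, Srebro and Zhang (2010). They use a fraction $4\sum_tf_t\le1/4$ of the data. Finally, on a new $\frac14$-fold, put $\tilde B_{A_0}=S_{A_0A_0}^{-1}\hat D_{A_0}$ and set the other rows to zero.

These folds are large enough. Since $R\le7M^2\ell$, (A3) gives $f_tn_k\ge4$. With $y=n/(s\ell)\ge C_0$, (5) gives $n_{f_t}/(s\ell)\ge y/(96\lceil6M^2\log y\rceil)$. This exceeds any required constant when $C_0$ is large.

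## 4 Proofs

Three auxiliary lemmas come first. Union bounds over polynomially many events are used without comment. Lemma 7 also holds for the full sample, and its statements about $S$ hold for any block of rows of $Z$.

**Lemma 7.** *Consider a fold with $n_f\ge C\ell$. For a fixed vector $m$ and a fixed matrix $F$, w.h.p.*
$$\|(\hat D-D)'m\|^2\lesssim\|m\|_\Sigma^2(\operatorname{tr}V_f+\|V_f\|\ell),\qquad \|F'(S-\Sigma)m\|\lesssim\|m\|_\Sigma\|F\|_\Sigma\sqrt{\ell/n_f}. \tag{8}$$
*If (A2) holds and $n_f\ge Cr\ell$, then w.h.p., for all $A$ with $|A|\le r$,*
$$\|(\hat D-D)_A\|^2\lesssim\operatorname{tr}V_f+r\|V_f\|\ell,\qquad S_{AA}\succeq\Sigma_{AA}/2. \tag{9}$$

**Proof.** If $g\sim\mathcal N(0,\Lambda)$, then $\|g\|^2\le2\operatorname{tr}\Lambda+3\|\Lambda\|x$ with probability at least $1-e^{-x}$ (Laurent and Massart, 2000). This gives the first bound, since $(\hat D-D)'m\sim\mathcal N(0,\|m\|_\Sigma^2V_f)$.

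For the second, take $\|m\|_\Sigma=1$ and put $y=Zm$, $a=F'\Sigma m$ and $E=ZF-ya'$. The rows of $E$ are i.i.d. centered Gaussian, independent of $y$, with covariance at most $F'\Sigma F$. We have
$$F'(S-\Sigma)m=a(\|y\|^2/n_f-1)+E'y/n_f,\qquad \|a\|\le\|F\|_\Sigma .$$
Apply chi-square concentration to $\|y\|^2$, and the previous inequality to $E'y$ given $y$.

For (9), $\Sigma_{AA}^{-1/2}(\hat D-D)_A$ has the law of $GV_f^{1/2}$ with $G$ standard Gaussian. By Chevet's inequality and Gaussian concentration, its norm is at most $C(\sqrt{\operatorname{tr}V_f}+\sqrt{\|V_f\|(r+x)})$ with probability $1-e^{-x}$. With the same probability, a standard Gaussian $n_f\times|A|$ matrix has smallest singular value at least $\sqrt{n_f}-\sqrt r-\sqrt{2x}$. See Vershynin (2018) for both facts. Take $x$ a large multiple of $r\ell$ and sum over the at most $p^r$ nonempty sets. ∎

Let $g_j(J)=D^j-D_J'\Sigma_{JJ}^{-1}\Sigma_{Jj}$ be the population version of $\hat g_j(J)$.

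**Lemma 8.** *Under the conditions of Proposition 3, fix $J$ with $|J|\le(L+1)s$ and $j\notin J$. If $Q_j(J)$ is computed from two $f$-folds with $f=f_t$, then w.h.p.*
$$\big|Q_j(J)-\|g_j(J)\|^2\big|\le\tfrac12\|g_j(J)\|^2+C\bar\lambda^2/f .$$

**Proof.** Write $g=g_j(J)$, $\alpha=\Sigma_{JJ}^{-1}\Sigma_{Jj}$ and $\sigma^2=\Sigma_{jj}-\Sigma_{jJ}\alpha\le M$. On each fold,
$$Z_{:,j}=Z_{:,J}\alpha+\sigma\xi_1,\qquad \hat D^j=\hat D_J'\alpha+g+\sigma V_f^{1/2}\xi_2,$$
where $\xi_1,\xi_2$ are independent standard Gaussian vectors, independent of the features in $J$. Hence, given those features, $\hat g_j(J)$ is exactly Gaussian with mean $g$ and covariance
$$\Lambda=\sigma^2\big(V_f+\hat D_J'S_{JJ}^{-1}\hat D_J/n_f\big).$$

We can write $\Sigma_{JJ}^{-1/2}(\hat D-D)_J=GW_f$, where $W_f'W_f=V_f$ and $G$ is a standard Gaussian $|J|\times K$ matrix. W.h.p. $\|G\|^2\lesssim|J|+K+\ell\lesssim n_f$ and $S_{JJ}\succeq\Sigma_{JJ}/2$. Also $D_J'\Sigma_{JJ}^{-1}D_J\preceq B'\Sigma B$. By (5), on both folds,
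$$\Lambda\preceq\Xi:=C(V+B'\Sigma B/n)/f,\qquad\text{where}\quad \|\Xi\|\ell+\|\Xi\|_F\sqrt\ell\lesssim\bar\lambda^2/f.$$

Let $\epsilon_1,\epsilon_2$ be the errors of the two copies of $\hat g_j(J)$, with conditional covariances $\Lambda_1,\Lambda_2$. Then
$$Q_j(J)-\|g\|^2=\langle g,\epsilon_1+\epsilon_2\rangle+\langle\epsilon_1,\epsilon_2\rangle .$$
In absolute value, the first term is w.h.p. at most $C\|g\|\sqrt{\|\Xi\|\ell}\le\|g\|^2/2+C'\|\Xi\|\ell$. The second is a sum of independent products of two standard normals, weighted by the singular values of $\Lambda_1^{1/2}\Lambda_2^{1/2}$. These weights are at most $\|\Xi\|$, and their squares sum to $\operatorname{tr}(\Lambda_1\Lambda_2)\le\|\Xi\|_F^2$. Bernstein's inequality bounds this term by $C(\|\Xi\|_F\sqrt\ell+\|\Xi\|\ell)$. ∎

**Lemma 9.** *Let $\mathbb P_0$ be the law of $p_1$ independent $\mathcal N(0,I_N)$ vectors. Let $\mathbb P_1$ be their law after a fixed $h\in\mathbb R^N$ is added to $u$ of them, chosen uniformly. Then*
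$$4\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le\exp\big(u^2e^{\|h\|^2}/p_1\big)-1 .$$

**Proof.** The left side is at most the chi-square divergence. This equals $\mathbb E\exp(\|h\|^2|U_1\cap U_2|)-1$ for independent uniform $u$-sets $U_1,U_2$. A hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963). So the expectation is at most $(1+ue^{\|h\|^2}/p_1)^u$. ∎

**Proof of Lemma 1.** By (8), w.h.p. all entries of $S-\Sigma$ are at most $(C_2/2)\sqrt{\ell/n}$ in absolute value. Suppose that $m_j=e_j/S_{jj}$ is used. Then $S_{jj}\ge1/(2M)$ and $\max_{i\ne j}|\Sigma_{ij}|\le\nu\wedge2C_2\sqrt{\ell/n}$, which proves the claims.

Otherwise $\nu\ge(C_2/2)\sqrt{\ell/n}$, so $\eta=\sqrt{\ell/n}$. Clearly $\|m_j\|\le M$. Since $r\asymp n$, it remains to show that (6) gives $|\Sigma m_j-e_j|_\infty\lesssim\sqrt{\ell/r}$ w.h.p. We analyze (6) unconditionally.

Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$, and put $y_t=G_t-G_{t-1}$. Each coordinate of $z_tz_t'x_t$ is conditionally a product of two centered Gaussians with variances at most $M$ and $M^3$. So the coordinates of $y_t$ have bounded conditional sub-exponential norms. If $v_t\ne0$, the choice of $x_t$ gives
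$$\langle v_t,\mathbb E_ty_t\rangle=v_t'e_j-M\,v_t'\Sigma v_t/\|v_t\|\le v_t'e_j-\|v_t\|\le0,$$
and the left side is zero if $v_t=0$.

Put $\Phi_t=\sum_i\cosh(\theta G_t^i)$. Taylor's formula gives
$$\cosh(a+b)\le\cosh a+b\sinh a+\tfrac12b^2e^{|b|}\cosh a .$$
As $\theta$ is small by (A3), it follows that $\mathbb E_t\Phi_t\le(1+C\theta^2)\Phi_{t-1}$. Therefore $\mathbb E\Phi_r\le pe^{C\ell}$. By Markov's inequality, w.h.p. $|G_r|_\infty\lesssim\ell/\theta=\sqrt{r\ell}$.

Finally,
$$r(e_j-\Sigma m_j)=G_r+\sum_{t}(z_tz_t'-\Sigma)x_t .$$
Each coordinate $\xi$ of the sum is a martingale with conditionally sub-exponential increments, so $\mathbb Ee^{\pm\theta\xi}\le e^{Cr\theta^2}=e^{C\ell}$. Hence it is also $O(\sqrt{r\ell})$ w.h.p. ∎

**Proof of Proposition 2.** Since $D=\Sigma B$,
$$\hat\beta^j-\beta^j=H'(\Sigma m_j-e_j)+(\hat D-D)'m_j-\tilde B'(S-\Sigma)m_j .$$
The first term involves at most $s_1$ coordinates of $\Sigma m_j-e_j$. By Lemma 1 its norm is at most $C\|H\|(\sqrt{s_1}\,\eta+\sqrt{\ell/n})$. Now condition on $\tilde B$ and $m_j$. By (8), the other two terms are at most $C\rho+C\|\tilde B\|_\Sigma\sqrt{\ell/n}$. To finish, use $\|\tilde B\|_\Sigma\le\sqrt\Delta+\sqrt M\|H\|_F$ and $\Delta\ell/n\le\rho^2$. ∎

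**Proof of Proposition 3.** For a fixed $F$ with $\|F\|_\Sigma^2\le\Delta$, put $E(F)=(\hat D-D)-(S-\Sigma)F$ on a $\frac14$-fold. By (8), the rows of $(S-\Sigma)F$ have norm $O(\lambda)$ w.h.p. With the rest of Lemma 7, this gives w.h.p.
$$\|E(F)\|_{2,\infty}^2\lesssim\operatorname{tr}V+\lambda^2,\qquad \max_{|A|\le(L+1)s}\|E(F)_A\|^2\lesssim\operatorname{tr}V+s\lambda^2. \tag{10}$$
Also $\|S_{AA}^{-1}\|\le2M$ for all these $A$.

*The exhaustive pilot.* Since $\hat D-SB=E(B)$, the matrix $B$ satisfies (7) with some $x\lesssim\lambda^2$. Hence so does $\tilde B$. Let $A$ be the union of their row supports. Then
$$S_{AA}H_A=(\hat D-S\tilde B)_A-(\hat D-SB)_A,$$
and both claimed bounds follow from (7).

*The stepwise pilot.* Let $B(A)$ equal $\Sigma_{AA}^{-1}D_A$ on the rows in $A$ and zero elsewhere. It is the $\|\cdot\|_\Sigma$-orthogonal projection of $B$ onto the matrices supported on $A$. Put $d(A)=\|B-B(A)\|_\Sigma^2\le\Delta$. We first show that $d(A_0)\lesssim s\bar\lambda^2$, which is trivial if $A_0=\{1,\dots,p\}$.

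Each step uses new folds, so Lemma 8 applies given the past. Put $\tau_t=C\bar\lambda^2/f_t\lesssim t^2\bar\lambda^2$. W.h.p., any two statistics compared within a step of round $t$ satisfy
$$Q_i\le Q_j\quad\Longrightarrow\quad\|g_i\|^2\le3\|g_j\|^2+4\tau_t. \tag{11}$$

Consider step 1, with $A=A_t$ and $\Gamma=B-B(A)$. The rows of $\Sigma\Gamma$ vanish on $A$ and equal $g_j=g_j(A)$ elsewhere. By Cauchy–Schwarz,
$$d(A)=\sum_{j\in T\setminus A}\langle\Gamma^j,g_j\rangle\le\Big(Md(A)\sum_{j\in T\setminus A}\|g_j\|^2\Big)^{1/2}.$$
Let $A_{\rm in}$ be the added set. As $|T\setminus A|\le s$, the indices of $T\setminus A$ that were not added can be matched to distinct indices of $A_{\rm in}\setminus T$. Then (11) gives
$$d(A)/M\le3\sum_{j\in A_{\rm in}}\|g_j\|^2+4s\tau_t .$$
Adding $g_j/M$ to row $j$ of $B(A)$ for each $j\in A_{\rm in}$ lowers the squared distance to $B$ by at least $\sum_{j\in A_{\rm in}}\|g_j\|^2/M$. Thus
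$$d(A_t^+)\le\Big(1-\frac1{3M^2}\Big)d(A_t)+s\tau_t. \tag{12}$$

Consider step 2, with $F=B(A_t^+)$. Block elimination gives $g_j(A_t^+\setminus\{j\})=\sigma_j^2F^j$, where the Schur complement $\sigma_j^2$ lies in $[M^{-1},M]$. The set $A_t^+\setminus T$ has at least $Ls$ elements, and the sum of $\|F^j\|^2$ over it is at most $\|F-B\|_F^2\le Md(A_t^+)$. So some $s$ of its elements have sum at most $Md(A_t^+)/L$. Matching them with the deleted set $A_{\rm out}$ in (11) yields
$$\sum_{j\in A_{\rm out}}\|F^j\|^2\le3M^5d(A_t^+)/L+4M^2s\tau_t .$$
Set these rows of $F$ to zero. By Pythagoras' theorem and the choice of $L$,
$$d(A_{t-1})\le d(A_t^+)+M\sum_{j\in A_{\rm out}}\|F^j\|^2\le\Big(1+\frac1{6M^2}\Big)d(A_t^+)+4M^3s\tau_t. \tag{13}$$

With $\gamma=1-1/(6M^2)$, (12) and (13) give $d(A_{t-1})\le\gamma d(A_t)+Cst^2\bar\lambda^2$. Since $\gamma^R\le s\ell/n$,
$$d(A_0)\le\gamma^R\Delta+Cs\bar\lambda^2\sum_{t\ge1}\gamma^{t-1}t^2\lesssim s\bar\lambda^2 .$$

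Finally take $A=A_0$ and $F=B(A)$, which are independent of the refitting fold. We have $\|F\|_\Sigma^2\le\Delta$, $(\tilde B-F)_A=S_{AA}^{-1}E(F)_A$ and $\|F-B\|_F^2\le Md(A)$. Both bounds now follow from (10) and $\bar\lambda^2\le2\rho^2$. ∎

**Proof of Theorem 4.** (a) Condition on the $\hat\sigma_j$ and work with the rescaled features. Rescaling multiplies $\beta^j$ by $\hat\sigma_j$, and leaves $V$ and $\|B\|_\Sigma$ unchanged. W.h.p. the new covariance satisfies $|\Sigma_{jj}-1|\le C\sqrt{\ell/n}\le1/64$ and $|\Sigma_{ij}|\le1/(120s)$ for $i\neq j$. For any $F$ with at most $2s$ nonzero rows, the triangle inequality and Gershgorin's theorem give
$$\|(I-\Sigma)F\|_{2,\infty}\le\tfrac1{16}\|F\|_{2,\infty},\qquad \tfrac12\|F\|_F^2\le\|F\|_\Sigma^2\le4s\|F\|_{2,\infty}^2 .$$

For every $G$, we have $\|\mathcal H_s(G)-B\|_{2,\infty}\le2\|G-B\|_{2,\infty}$. Indeed, if a row $j\in T$ is dropped, then some row $i\notin T$ is kept, and so $\|G^j\|\le\|G^i\|\le\|G-B\|_{2,\infty}$.

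Put $a_t=\|B_t-B\|_{2,\infty}$. We have $\hat D-B=(\hat D-D)+(\Sigma-I)B$ and $\sum_j\|\beta^j\|\le\sqrt{2s\Delta}$. Since $2^{R+1}>n/(C_1s\ell)$, (8) gives
$$a_R\lesssim\rho+\sqrt{\Delta/s}\lesssim2^{R/2}\rho .$$
For $t\ge1$,
$$B_t+\hat D-S_tB_t-B=(I-\Sigma)(B_t-B)+(\hat D-D)-(S_t-\Sigma)B_t .$$
The matrix $S_t$ is independent of $B_t$ and uses at least $n2^{-t-2}\ge C_1s\ell/4$ rows. By (8), when $C_1$ is large,
$$a_{t-1}\le\frac{a_t}8+C\rho+C\sqrt{\frac{2^t\ell}n}\big(\sqrt\Delta+2\sqrt s\,a_t\big)\le\frac{a_t}2+C'2^{t/2}\rho .$$
Hence $a_0\le2^{-R}a_R+2C'\rho\sum_{t\ge1}2^{-t/2}\lesssim\rho$. Undoing the rescaling proves (a).

(b) If $n\ge C_0s\ell$, combine Propositions 2 and 3 and use $s\eta^2\le s\ell/n\le1$. For the zero pilot, $\|H\|_F^2\le M\Delta$, so Proposition 2 gives, at any sample size allowed by (A3),
$$\|\hat B-B\|_{2,\infty}^2\lesssim\rho^2+s\eta^2\Delta. \tag{14}$$
If $n<C_0s\ell$, then $\Delta\le C_0s\lambda^2$, and (14) proves the claim.

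(c) Here $V=1/n_1+1/n_{k+1}$, we may take $\Delta=\Delta_k$, and $\rho\asymp\bar\lambda\asymp\lambda$. The bound follows from (a) or (b) and a union bound over $k$. Zero entries are then estimated by at most $\zeta_k$ in absolute value, and nonzero entries by more than $\zeta_k$. ∎

**Proof of Theorem 5.** *Upper bounds.* The estimator may depend on the parameters of $\Theta$. The zero estimator has loss at most $M\Delta$, so it suffices to attain the braces in (4). Project each estimated row onto the ball of radius $\sqrt{M\Delta}$. This does not increase the loss, and a failure event of probability $1/N$ then contributes at most $4M\Delta/N$ to the risk.

If $s\nu^2>\ell/n$, the braces are of order $\rho^2+s\eta^2(\Delta\wedge s\lambda^2)$. This is attained by the better of Theorem 4(b) and (14). The stepwise pilot gives the same bound with $\bar\lambda$.

If $s\nu^2\le\ell/n$, take $\hat\beta^j=\hat D^j/S_{jj}$ on the full sample. Then
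$$S_{jj}(\hat\beta^j-\beta^j)=(\hat D-D)^j+\sum_{i\ne j}\Sigma_{ji}\beta^i+(\Sigma_{jj}-S_{jj})\beta^j .$$
By Lemma 7, the loss is w.h.p. at most a constant times
$$\operatorname{tr}V+\|V\|\ell+s\nu^2\Delta+\sum_j(S_{jj}-\Sigma_{jj})^2\|\beta^j\|^2 .$$
The last sum has mean $O(\Delta/n)$, as required.

*Lower bounds.* It suffices to bound the risk below by a multiple of $\Delta\wedge x$ for each of the five terms $x$ in the braces. We use the lemmas of Assouad and Le Cam (Tsybakov, 2009).

*First term.* Let $(\omega_i,v_i)$ be orthonormal eigenpairs of $V$ with $\omega_i>0$, and put $t^2=1\wedge(\Delta/\operatorname{tr}V)$. For signs $\epsilon_i$, take $\Sigma=I$ and
$$\mu_k=e_1\,t\sum_i\frac{\epsilon_iw_k'v_i}{n_k\sqrt{\omega_i}}.$$
The only nonzero row of $B$ is $\beta^1=t\sum_i\epsilon_i\sqrt{\omega_i}\,v_i$, and its squared norm is at most $\Delta$. Flipping one sign moves the mean of the whole sample by Euclidean distance $2t\le2$, so the total variation distance is below $0.7$. Assouad's lemma gives risk $\gtrsim t^2\operatorname{tr}V=\Delta\wedge\operatorname{tr}V$.

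For the other terms we take $\mu_k=y_k\delta$ with $\delta\in\mathbb R^p$, so that
$$B=\beta v',\qquad \beta=\Sigma^{-1}\delta,\qquad v=\sum_ky_kw_k. \tag{15}$$
Choose $y_k=w_k'v_1/(n_k\|V\|)$, where $v_1$ is a top eigenvector of $V$. Then $v=v_1$ and $\sum_kn_ky_k^2=1/\|V\|$.

*Third term.* Let $\delta=\sqrt\Delta\,e_1$, and compare $\Sigma=I$ with $\Sigma=I+e_1e_1'/(2\sqrt N)$. The Kullback–Leibler divergence is at most $1/16$, and the first coordinate of $\beta$ changes by order $\sqrt{\Delta/N}$. Since $N\le2n$, the risk is $\gtrsim\Delta/n$.

*Second, fourth and fifth terms.* We hide correlations on a random set, as Cai and Guo (2017) do in regression. To capture the separation, we also correlate that set with the informative features.

Let $r=\lfloor(s-1)/2\rfloor\ge s/4$, and let $X^\circ$ denote the first $r+1$ features. Let $U$ be a set of $u$ other features. In class $k$, generate $X^\circ\sim\mathcal N(y_k\delta_0,I)$ and
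$$X^i=\mathbb I(i\in U)\{a'(X^\circ-y_k\delta_0)+by_k\}+\xi_i,\qquad i>r+1, \tag{16}$$
with independent standard normal $\xi_i$. Then $\delta=(\delta_0,b\mathbf 1_U)$ and
$$\Sigma=PP',\qquad P=\begin{pmatrix}I&0\\ \mathbf 1_Ua'&I\end{pmatrix}.$$
With $\theta=b-a'\delta_0$, inverting $P$ gives
$$\beta=(\delta_0-u\theta a,\ \theta\mathbf 1_U),\qquad \beta'\Sigma\beta=\|\delta_0\|^2+u\theta^2. \tag{17}$$

Let $e=(0,1,\dots,1)'/\sqrt r$, $\delta_0=\sqrt\Delta\,e/2$ and $a=\kappa e_1-\alpha e$, so that $\theta=b+\alpha\sqrt\Delta/2$. For $u\in\{1,r\}$ and a small constant $c$, set
$$b=c\Big(\sqrt{\|V\|\ell}\wedge\sqrt{\frac\Delta u}\Big),\qquad \alpha=c\Big(\nu\sqrt r\wedge\sqrt{\frac\ell n}\wedge\frac1{\sqrt u}\Big),\qquad \kappa=c\Big(\eta\wedge\frac1{\sqrt u}\Big).$$
These parameters lie in $\Theta$, for the following reasons.

- We have $\|P-I\|=\sqrt u\,\|a\|\le\sqrt2c$, so the eigenvalues of $\Sigma$ lie in $[1/2,2]$.
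- The nonzero off-diagonal entries of $\Sigma$ are $\kappa$, $-\alpha/\sqrt r$ and, if $u=r\ge2$, $\|a\|^2\le2c^2\nu$. All are at most $\nu$ in absolute value.
- By (17), $\beta$ has at most $r+1+u\le s$ nonzero entries, and $\beta'\Sigma\beta\le\Delta/4+9c^2\Delta/4\le\Delta$.

The null model $U=\emptyset$ also lies in $\Theta$, and has $\beta=(\delta_0,0)$.

Compare the null model with a uniformly random $U$. The observations of $X^\circ$ have the same law in both cases. Given them, Lemma 9 applies with $p_1=p-r-1\ge p/2$, where $h$ is the vector of the $N$ values of the braces in (16). We have
$$\mathbb E\|h\|^2=N\|a\|^2+b^2/\|V\|\le5c^2\ell,$$
so $\|h\|^2\le40c^2\ell$ with probability at least $7/8$. Since $\ell\le\varepsilon^{-1}\log p$, on this event $u^2e^{\|h\|^2}/p_1\le2p^{-\varepsilon/2}$ for small $c$. Moreover $p\ge N^\varepsilon$ is large when $C_0$ is large. The total variation distance is therefore at most $1/4$.

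By (17), every alternative differs from the null by $\theta$ on $U$ and by $u\kappa\theta$ in coordinate 1. Le Cam's lemma gives risk $\gtrsim\theta^2\vee(u\kappa\theta)^2$.

For $u=1$,
$$\theta^2\gtrsim(\Delta\wedge\|V\|\ell)+\Delta(s\nu^2\wedge\ell/n),$$
which gives the second and fourth terms. If $s\nu^2\le\ell/n$, the fifth term is at most the fourth. Otherwise take $u=r$. Then $r\theta^2\gtrsim\Delta\wedge s\lambda^2$, and
$$(r\kappa\theta)^2\gtrsim(s\eta^2\wedge1)(\Delta\wedge s\lambda^2).$$
If $s\eta^2\le1$, this is the fifth term. If $s\eta^2>1$, then $s\ell>n$ and $s\lambda^2\ge\Delta$, so the bound equals $\Delta$. ∎

**Proof of Theorem 6.** Put $\chi=(s\eta^2\wedge1)(\Delta\wedge s\|V\|_F\sqrt\ell)$. Then $\bar\psi^2\le\psi^2+\chi$. This follows from (4) if $s\eta^2\le1$, and otherwise $\bar\psi^2=\psi^2=\Delta$.

Suppose that a polynomial-time estimator has risk $o(\bar\psi^2/\ell^2)$. The lower bound of Theorem 5 also holds for randomized estimators, so $\psi^2=o(\bar\psi^2)$. The risk is therefore $o(\chi/\ell^2)$. We use the estimator to solve the planted problem with
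$$p_0=\lceil s^2\ell\rceil,\qquad u=s-1,\qquad k_0=\lceil\sqrt{K/\ell}\,\rceil .$$
These parameters satisfy the conditions of (BPC). For a small constant $c$, put
$$\vartheta^2=\frac1{64\ell}\wedge\frac{\Delta N}{sKk_0},\qquad b=\vartheta\sqrt{K/N},\qquad \kappa=c(\eta\wedge s^{-1/2}).$$

*Step 1: bits to Gaussians.* We use the device of Ma and Wu (2015). Let $\phi$ be the standard normal density, and let $\phi_1$ be the density of $\mathcal N(\vartheta,1)$ conditioned to be at most $1/(2\vartheta)$. The discarded mass is at most $e^{-9\ell/2}$, and $\phi(x-\vartheta)\le e^{1/2}\phi(x)$ on the retained range. So $\phi_1\le2\phi$, and $\phi_0=2\phi-\phi_1$ is a density. Both can be sampled by rejection.

Replace each bit $x$ by an independent draw from $\phi_x$, obtaining a matrix $G$. Fair bits become exactly standard normal. Up to total variation $uk_0e^{-9\ell/2}=o(1)$, the planted entries become independent $\mathcal N(\vartheta,1)$ variables.

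*Step 2: rows to features.* From row $i$ of $G$, build a feature in $\mathbb R^N$ whose mean over class $k$ is $G_{ik}\sqrt{K/N}$. Take its within-class residuals from an independent standard Gaussian vector. An unplanted row yields a $\mathcal N(0,I_N)$ feature. A planted row yields the same with mean $b$ on the classes in the planted column set $J$.

*Step 3: hidden correlations.* Draw feature 1 from $\mathcal N(0,I_N)$, and let $h$ be $\kappa$ times this vector. Add $h$ to all $p_0$ constructed features. Place them at uniformly random positions in $\{2,\dots,p\}$, and fill the other positions with independent standard Gaussian features.

Condition on $h$, on $J$ and on the set $U$ of planted positions, with $U=\emptyset$ under the null. The unplanted features that received $h$ occupy a uniform subset of the remaining positions. With probability tending to one, $\|h\|^2\le4c^2\ell\le(\log p)/10$. Also $p_0^2/p\le4\ell^2p^{-1/5}$. By Lemma 9, removing $h$ from those features changes the law by $o(1)$ in total variation.

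Up to this error, the null hypothesis produces the model with $\Sigma=I$ and $B=0$. The alternative produces a mixture of models (16), in which $X^\circ$ is feature 1 alone, $\delta_0=0$, $a=\kappa$ and $y_k=\mathbb I(k\in J)$. In (15) we then have $\|v\|^2=k_0(1-k_0/K)$. By (17), $B$ has at most $s$ nonzero rows and $\|B\|_\Sigma^2\le sb^2k_0\le\Delta$. Condition (A2) holds because $\sqrt u\,\kappa\le c$ and $\kappa^2\le\kappa\le\nu$. So all these models lie in $\Theta$.

Under the alternative, $\|\beta^1\|$ equals the known number $\varrho=u\kappa b\|v\|$. Since $\|V\|_F\asymp K^{3/2}/N$,
$$\varrho^2\gtrsim(s\eta^2\wedge1)\Big(\Delta\wedge\frac{sK^{3/2}}{N\ell^{3/2}}\Big)\gtrsim\frac\chi{\ell^2}.$$
Reject the null when $\|\hat\beta^1\|>\varrho/2$. By Markov's inequality, both error probabilities tend to zero. This contradicts (BPC). ∎
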